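\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On systematic subcodes of nonlinear codes near the Plotkin range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear code always has an information set, while a nonlinear code, even an optimal one, may have none.
We prove that in the binary case a large distance almost restores this property: as $M\to\infty$, every binary code with $M$ codewords and relative distance at least $1/2-o(1)$ contains a systematic subcode of dimension $(1-o(1))\log_2M$.
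Thus the best exponential base in Haussler's packing bound tends to $2$ as the relative distance tends to $1/2$.
In particular, every Hadamard matrix of order $N$ has VC-dimension $(1-o(1))\log_2N$, and so have the squares in a field of odd order $N$, as conjectured by McDonald, Sahay and Wyman.
The statement fails at each fixed relative distance below $1/2$, and its $q$-ary analogue fails for every $q\ge5$, even for optimal codes.
Nevertheless, for every fixed $q$, a code with $q^k$ codewords and relative distance at least $1-1/q-o(1)$ can be replaced by a systematic code with the same size and distance and only $o(k)$ more coordinates.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $(n,M,d)_q$ code is a set of $M$ vectors of $(\FF_q)^n$, any two of which differ in at least $d$ coordinates. We say that it lies in the \textit{Plotkin range} if $d\ge(1-1/q)n$.
A code with $q^t$ codewords is \textit{systematic}, of dimension $t$, if it projects bijectively onto some set of $t$ coordinates, called an \textit{information set}.
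As in \cite{GMS}, we write $N_q(M,d)$ for the least length of a code of size $M$ and distance $d$, and $S_q(k,d)$ and $L_q(k,d)$ for the least lengths of a systematic and of a linear code of dimension $k$ and distance $d$.

\begin{rem}\label{rem:trivial}
Gaussian elimination provides an information set for any linear code, and any code of size $q^k$ becomes systematic if the message is written in front of each codeword. Hence
$$
N_q(q^k,d)\le S_q(k,d)\le \min\left\{L_q(k,d),\;N_q(q^k,d)+k\right\}.
$$
\end{rem}

Guerrini, Meneghetti and Sala \cite{GMS} studied the position of systematic codes between the other two classes. They proved the Griesmer bound for systematic codes with several types of distance (see \cite{Ald} for a recent extension), and they found systematic codes that violate it.
Their starting difficulty was that Levenshtein's optimal codes \cite[Ch.~2, \S3]{MS}, which come from Hadamard matrices, are not equipped with an information set. A non-systematic example appears in \cite{BGMS}, and even perfect codes can be non-systematic \cite{AS}.
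In \cite{GMS} the missing information set is supplied by juxtaposing a simplex code.
We ask how large an information set is already present in an arbitrary code, on account of its distance alone.

\begin{defn}
A set $C\subseteq(\FF_q)^n$ \textit{shatters} a set of $t$ coordinates if its projection on them is the whole of $(\FF_q)^t$. The \textit{systematic dimension} $\sd(C)$ is the largest size of a set shattered by $C$.
\end{defn}

By choosing one codeword for each pattern, we see that $\sd(C)$ is the largest dimension of a systematic subcode of $C$. We have $\sd(C)\le\log_qM$, with equality exactly for systematic codes.
For $q=2$ the systematic dimension is the Vapnik--Chervonenkis (VC) dimension, for which we recall two classical results. The first is Pajor's form of the Sauer--Shelah lemma.

\begin{thm}[Pajor \cite{Paj}]\label{thm:pajor}
Any set $\mathcal{A}\subseteq(\FF_2)^n$ shatters at least $|\mathcal{A}|$ sets of coordinates.
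\end{thm}

\begin{thm}[Haussler bound \cite{Hau}]\label{thm:haussler}
Any $(n,M,d)_2$ code with VC-dimension $D$ satisfies
$$
M\le e(D+1)\left(\frac{2en}{d}\right)^{D}.
$$
\end{thm}

When $d/n\to1/2$, the Haussler bound gives $\sd(C)\ge(0.29-o(1))\log_2M$. The Sauer--Shelah lemma, applied to a random projection, raises the constant to $1/2$. The trade-off between rate, distance and VC-dimension was investigated by Hu, Weinberger and Shayevitz \cite{HWS}.
For the code formed by the translates of the squares in a finite field, McDonald, Sahay and Wyman \cite{MSW} obtained the constant $1/2$ from the Weil bound, and conjectured that the true constant is $1$.
The constant $1$ is known for arbitrary subcodes of a binary simplex code, by the results on linear hashing of Alon et al.\ \cite{ADMPT} and of Dhar and Dvir \cite{DD}. Their error terms are smaller than ours, but their proofs depend on linearity.

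Our results concern $(n,M,d)_q$ codes for which, with $k=\log_qM$ and some real $\lambda$,
\begin{equation}\label{eq:hyp}
d\ge\left(1-\frac1q\right)\left(1-2^{-\lambda}\right)n,
\qquad 2\le\lambda\le\sqrt{k\log_2 k}.
\end{equation}
If $M\to\infty$ and $d/n\ge1-1/q-o(1)$, then we can take $\lambda\to\infty$.
The main result, Theorem \ref{thm:main}, states that every binary code satisfying \eqref{eq:hyp} has
$$
\sd(C)\ge\left(1-O\left(\frac{\log_2\lambda}{\lambda}\right)\right)\log_2M .
$$
So the constant is $1$ for all binary codes whose relative distance tends to $1/2$. In this limit the base $4e$ in the Haussler bound can be replaced by $2+o(1)$, and linear codes show that no base below $2$ is possible.

Section \ref{sec:projections} contains the analytic part of the proof. We show there that, on slightly fewer than $\log_2M$ random coordinates, the density of a binary code satisfying \eqref{eq:hyp} is very likely to be close to a low-degree polynomial at \textit{every} point.
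In Section \ref{sec:binary} we deduce the main theorem, we apply it to Hadamard matrices and to the conjecture of \cite{MSW}, and we show that the relative distance cannot stay bounded below $1/2$.
In Section \ref{sec:lengthening} we allow the codewords to be modified. For every fixed $q$, we reduce the term $k$ in Remark \ref{rem:trivial} to $o(k)$ when $k$ and $d/k$ tend to infinity.
In Section \ref{sec:counter} we construct, for every $q\ge5$, optimal codes in the Plotkin range for which $\sd(C)/\log_qM$ is bounded away from $1$. Our bound on this ratio tends to $1/2$ as $q$ grows, and the limit $1/2$ is best possible.
We close with some open problems.

Throughout, $q$ is a prime power and $\log$ means $\log_2$. The number $k=\log_qM$ need not be an integer, unless it is the dimension of a code.

\section{Projections of a binary code on random coordinates}\label{sec:projections}

In this section $C$ is a binary code satisfying \eqref{eq:hyp}, written over the alphabet $\{\pm1\}$, and $\eps=2^{-\lambda}$. The condition on the distance says that
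$$
\rho(x,y):=\frac1n\sum_{i=1}^nx_iy_i\le\eps\qquad\text{for all distinct }x,y\in C .
$$

We use the Fourier expansion $f=\sum_S\hat f(S)\chi_S$ of a real function on a cube $\{\pm1\}^T$, where $\chi_S(h)=\prod_{a\in S}h_a$ (see \cite{OD}). The mean $\av{f}$ and the norms $\|f\|_p$ refer to the uniform probability measure, so that
\begin{equation}\label{eq:sup}
\|f\|_\infty\le2^{|T|/p}\|f\|_p .
\end{equation}
For $J\subseteq T$, let $A_Jf$ be the average of $f$ over the variables in $J$, and let
$$
D_Jf=A_J(\chi_Jf)=\sum_{S\supseteq J}\hat f(S)\chi_{S\setminus J}.
$$
Neither operator increases any of the norms $\|\cdot\|_p$, $1\le p\le\infty$.

Let $i_1,i_2,\ldots$ be independent and uniformly distributed coordinates of $C$. The symbols $\Pr$ and $\EE$ refer to this choice, and $\EE_S$ is the expectation over the $i_a$ with $a\in S$, the others being fixed. For a finite set $T$ of positive integers and $h\in\{\pm1\}^T$, we set
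$$
Z_T(h)=\frac{2^{|T|}}{M}\left|\left\{x\in C\mid x_{i_a}=h_a\text{ for all }a\in T\right\}\right|
=\frac1M\sum_{x\in C}\prod_{a\in T}(1+h_ax_{i_a}).
$$
If $Z_T$ has no zeros, then the coordinates $i_a$, $a\in T$, are distinct and $C$ shatters them. Expanding the product,
$$
Z_T=\sum_{S\subseteq T}\beta_S\chi_S,\qquad \beta_S=\frac1M\sum_{x\in C}\prod_{a\in S}x_{i_a}.
$$
In particular $\av{Z_T}=\beta_\emptyset=1$, $|\beta_S|\le1$ and $A_JZ_T=Z_{T\setminus J}$.

The distance enters the proof only through the next lemma, which is a form of Plotkin's averaging argument.

\begin{lem}\label{lem:second}
Let $R$ and $S$ be disjoint, with $S\neq\emptyset$. Then at every point of the cube $|D_SZ_{R\cup S}|\le Z_R$ and
$$
\EE_S\left(D_SZ_{R\cup S}\right)^2\le2\eps^{|S|/2}Z_R^2+2\,\frac{2^{|R|}}{M}Z_R .
$$
\end{lem}
\begin{proof}
Fix $h$, and let $B$ be the set of codewords with $x_{i_a}=h_a$ for all $a\in R$. Then
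$$
Z_R(h)=\frac{2^{|R|}}{M}|B|,\qquad
D_SZ_{R\cup S}(h)=\frac{2^{|R|}}{M}\sum_{x\in B}\prod_{a\in S}x_{i_a},
$$
which gives the first inequality. With $w=|S|$, the expected square of the last sum is $\sum_{x,y\in B}\rho(x,y)^w$. This quantity is therefore non-negative for every $w\ge1$. For odd $w$, its negative terms cannot outweigh its positive terms, so
$$
\sum_{x,y\in B}|\rho(x,y)|^w\le2\left(\eps^w|B|^2+|B|\right).
$$
For even $w$ we use $\rho^w\le|\rho|^{w-1}$ and $w-1\ge w/2$. In both cases $\sum_{x,y\in B}\rho(x,y)^w\le2\eps^{w/2}|B|^2+2|B|$.
\end{proof}

A second moment controls most patterns, whereas we need to control all of them. The following inequality will let us pass from each even moment to the next. It is the step that needs a binary alphabet.
Given an integer $s\ge0$, we call a pair $(S,S')$ of disjoint subsets of $T$ \textit{admissible} if $|S|+|S'|=2s+1$ and $|S|>s$.

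\begin{lem}\label{lem:square}
Let $\Lambda$ be at least the number of ordered pairs of disjoint subsets of $T$ with total size at most $2s+1$. For any $f:\{\pm1\}^T\to\mathbb{R}$ and any integer $p\ge2$,
$$
\|f\|_{2p}^2\le2\Lambda\|f\|_2^2+4\Lambda^2\max_{(S,S')}\av{u^2v^{2p-2}}^{1/p},
$$
where $u=D_SA_{S'}f$, $v=D_{S'}A_Sf$, and the maximum is over the admissible pairs (it is $0$ if there are none).
\end{lem}
\begin{proof}
Let $G=f^2$ and fix an order on $T$. For $|J|=2s+1$, let $J^*=\{a\in T\setminus J\mid a<\max J\}$. If we group the sets of size larger than $2s$ according to their $2s+1$ smallest elements, we get
$$
G=\sum_{|U|\le2s}\hat G(U)\chi_U+\sum_{|J|=2s+1}\chi_J\,A_{J^*}D_JG .
$$
Since $|\hat G(U)|\le\av{G}=\|f\|_2^2$, it follows that
\begin{equation}\label{eq:poincare}
\|f\|_{2p}^2=\|G\|_p\le\Lambda\|f\|_2^2+\sum_{|J|=2s+1}\|D_JG\|_p .
\end{equation}
As a polynomial in the variables of $J$, the function $f$ equals $\sum_{S\subseteq J}(D_SA_{J\setminus S}f)\chi_S$. For $S,S'\subseteq J$ we have $\chi_S\chi_{S'}=\chi_J$ exactly when $S'=J\setminus S$. Hence
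\begin{equation}\label{eq:leibniz}
D_JG=\sum_{S\subseteq J}\left(D_SA_{J\setminus S}f\right)\left(D_{J\setminus S}A_Sf\right).
\end{equation}
One of $S$ and $J\setminus S$ has more than $s$ elements, so each term is the product $uv$ of an admissible pair. Over all $J$ there are at most $\Lambda$ terms.

By separating the cases $|u|\ge2\Lambda|v|$ and $|u|<2\Lambda|v|$, we obtain at every point
$$
|uv|\le\frac{u^2}{2\Lambda}+2\Lambda\left(u^2v^{2p-2}\right)^{1/p}.
$$
Moreover $\|u^2\|_p=\|u\|_{2p}^2\le\|f\|_{2p}^2$. Therefore \eqref{eq:poincare} gives
$$
\|f\|_{2p}^2\le\Lambda\|f\|_2^2+\frac12\|f\|_{2p}^2+2\Lambda^2\max_{(S,S')}\av{u^2v^{2p-2}}^{1/p},
$$
and we move the middle term to the left-hand side.
\end{proof}

We now fix the parameters, with no attempt to optimize the constants:
\begin{equation}\label{eq:param}
\Delta=600\,k\,\frac{\log\lambda}{\lambda},\qquad H=2^{\Delta},\qquad
r=\left\lceil\frac k\Delta\right\rceil,\qquad
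s=\left\lceil\frac{20\Delta}{\lambda}\right\rceil,\qquad
\Lambda=\lambda^{2(2s+1)}.
\end{equation}
For the rest of this section we assume $12\Delta\le k$. In particular $\lambda\ge7200$ and $r\ge12$.

\begin{lem}\label{lem:param}
The following hold.
\begin{enumerate}
\item $\Delta\ge300\lambda$ and $s+1\le\Delta$.
\item $(8\Lambda^2)^r\le H$ and $2^{k/r}\le H$.
\item $\eps^{s/2}\le H^{-10}$ and $(1+\sqrt\eps)^k\le H$.
\item A set with at most $4k$ elements has at most $\Lambda$ ordered pairs of disjoint subsets with total size at most $2s+1$.
\end{enumerate}
\end{lem}
\begin{proof}
The range of $\lambda$ in \eqref{eq:hyp} implies
\begin{equation}\label{eq:lambda}
\lambda^2\le2k\log\lambda .
\end{equation}
This is clear if $\lambda^2\le k$, and otherwise $\lambda^2\le k\log k\le2k\log\lambda$. Hence $\Delta\ge300\lambda$. The integer $\ell=2s+1$ then satisfies $40\Delta/\lambda\le\ell\le41\Delta/\lambda\le\Delta$, which proves 1).

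We have $r\le2k/\Delta=\lambda/(300\log\lambda)$, so $\log\Lambda^{3r}=6r\ell\log\lambda\le\frac{246}{300}\Delta$. Since $\Lambda\ge8$ and $r\ge k/\Delta$, we get 2).
Item 3) follows from $\lambda s/2\ge10\Delta$ and from $\log(1+\sqrt\eps)\le2^{1-\lambda/2}\le\Delta/k$.

For 4), let the set have $K\le4k$ elements and put $z=\ell/(8k)\le1$. The number of pairs is
$$
\sum_{w\le\ell}\binom Kw2^w\le z^{-\ell}(1+2z)^{K}\le\left(\frac{8ek}{\ell}\right)^{\ell}\le\lambda^{2\ell},
$$
because $\ell\ge24000\,k/\lambda^2$.
\end{proof}

We call $T$ \textit{small} if $|T|\le k-10\Delta$, that is, if $2^{|T|}/M\le H^{-10}$. We first need a rough upper bound on $Z_T$.

\begin{lem}\label{lem:load}
If $T$ is small, then $\Pr\left[\|Z_T\|_\infty>H\right]\le H^{-2}$.
\end{lem}
\begin{proof}
Let $p=\lfloor\lambda/2\rfloor$, $R\subset T$ and $a\in T\setminus R$. We have $Z_{R\cup\{a\}}=Z_R+h_ab$, where $b=D_{\{a\}}Z_{R\cup\{a\}}$ and $|b|\le Z_R$. The average of $(Z_R+h_ab)^p$ over $h_a$ is
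$$
\sum_{j\text{ even}}\binom pjZ_R^{p-j}b^j\le Z_R^p+2^{p-1}Z_R^{p-2}b^2 .
$$
By Lemma \ref{lem:second}, its expectation over $i_a$ is at most
$$
\left(1+2^p\sqrt\eps\right)Z_R^p+2^pH^{-10}Z_R^{p-1}\le2Z_R^p+Z_R^{p-1}.
$$
Since $\|Z_R\|_p\ge\av{Z_R}=1$, we have $\av{Z_R^{p-1}}\le\|Z_R\|_p^{p-1}\le\av{Z_R^p}$. Adding the elements of $T$ one at a time, we find $\EE\av{Z_T^p}\le3^k$. By \eqref{eq:sup} and Markov's inequality, the probability in the statement is at most $6^kH^{-p}$. This is less than $H^{-2}$, because $p\Delta\ge\lambda\Delta/3\ge200k$ and $\Delta\le k$.
\end{proof}

We split $Z_T$ into a part of low degree and a remainder:
$$
Z_T=P_T+F_T,\qquad
P_T=\sum_{S\subseteq T,\ |S|\le s}\beta_S\chi_S,\qquad
F_T=\sum_{S\subseteq T,\ |S|>s}\beta_S\chi_S .
$$
Observe that $A_JF_T=F_{T\setminus J}$, and that $D_SF_T=D_SZ_T$ whenever $|S|>s$.

\begin{prop}\label{prop:uniform}
If $T$ is small, then $\Pr\left[\|F_T\|_\infty>H^{-1}\right]\le H^{-1}$.
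\end{prop}
\begin{proof}
Put $\tau=H^{-4}$, and let $\pi_p$ be the maximum of $\Pr\left[\|F_T\|_{2p}^2>\tau\right]$ over all small $T$. We prove by induction that
\begin{equation}\label{eq:induction}
\pi_p\le(4\Lambda)^{p-1}H^{-2}\qquad\text{for }1\le p\le r .
\end{equation}

Lemma \ref{lem:second} with $R=\emptyset$ gives
\begin{equation}\label{eq:beta}
\EE\beta_S^2\le2\eps^{|S|/2}+2/M\qquad\text{for }S\neq\emptyset .
\end{equation}
By Parseval's identity and Lemma \ref{lem:param},
$$
\EE\|F_T\|_2^2\le2\binom{|T|}{s+1}\eps^{(s+1)/2}(1+\sqrt\eps)^{k}+2H^{-10}\le2\Lambda H^{-9}+2H^{-10}\le H^{-7}.
$$
Consequently
\begin{equation}\label{eq:base}
\Pr\left[\|F_T\|_2^2>\tau/H\right]\le H^{-2},
\end{equation}
which settles the case $p=1$.

Let now $2\le p\le r$. We fix an admissible pair $(S,S')$ in $T$ and set $R=T\setminus(S\cup S')$. For $f=F_T$, the two functions of Lemma \ref{lem:square} are
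$$
u=D_SZ_{R\cup S},\qquad v=D_{S'}F_{T\setminus S}.
$$
The essential point is that $v$ does not depend on the random coordinates $i_a$ with $a\in S$. The same is true of the event
\begin{equation}\label{eq:event}
\|Z_R\|_\infty\le H\quad\text{and}\quad\|F_{T\setminus S}\|_{2p-2}^2\le\tau ,
\end{equation}
which fails with probability at most $H^{-2}+\pi_{p-1}$ by Lemma \ref{lem:load}. When \eqref{eq:event} holds, $\av{v^{2p-2}}\le\tau^{p-1}$, and Lemma \ref{lem:second} gives $\EE_Su^2\le2H^{-8}+2H^{-9}\le H^{-7}$ at every point. Thus
$$
\EE_S\av{u^2v^{2p-2}}=\av{v^{2p-2}\,\EE_Su^2}\le H^{-7}\tau^{p-1}=H^{-3}\tau^p .
$$
By Markov's inequality, the bound
\begin{equation}\label{eq:pair}
\av{u^2v^{2p-2}}\le\tau^p/H
\end{equation}
fails with total probability at most $\pi_{p-1}+2H^{-2}$.

Suppose that $\|F_T\|_2^2\le\tau/H$ and that \eqref{eq:pair} holds for all admissible pairs. Since $H^{1/p}\ge8\Lambda^2$, Lemma \ref{lem:square} yields
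$$
\|F_T\|_{2p}^2\le2\Lambda\tau/H+4\Lambda^2H^{-1/p}\tau\le\tau .
$$
There are at most $\Lambda$ admissible pairs, so by \eqref{eq:base} we have $\pi_p\le H^{-2}+\Lambda\left(\pi_{p-1}+2H^{-2}\right)$. This proves \eqref{eq:induction}.

In particular $\pi_r\le H^{-1}$. Finally, if $\|F_T\|_{2r}^2\le\tau$, then \eqref{eq:sup} gives $\|F_T\|_\infty\le2^{k/(2r)}H^{-2}\le H^{-1}$.
\end{proof}

\section{Systematic subcodes of binary codes}\label{sec:binary}

Subsection \ref{subsec:main} contains the main theorem. In Subsection \ref{subsec:almostall} we obtain a stronger conclusion from a stronger hypothesis on the distance, and in Subsection \ref{subsec:fixed} we show that the relative distance has to approach $1/2$.

\subsection{The case $d\ge(1/2-o(1))n$}\label{subsec:main}

The polynomial $P_T$ may have zeros, for instance when a coordinate is drawn twice, so Proposition \ref{prop:uniform} is not enough by itself. We draw four times as many coordinates as we need, and we select among them by means of Theorem \ref{thm:pajor}.

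\begin{thm}\label{thm:main}
Let $C$ be an $(n,M,d)_2$ code and $k=\log M$. If $2\le\lambda\le\sqrt{k\log k}$ and $d\ge\left(1-2^{-\lambda}\right)n/2$, then
$$
\sd(C)\ge\left(1-7200\,\frac{\log\lambda}{\lambda}\right)k .
$$
In particular, $\sd(C)=(1-o(1))\log M$ for any sequence of binary codes with $M\to\infty$ and $d/n\ge1/2-o(1)$.
\end{thm}
\begin{proof}
The claim is $\sd(C)\ge k-12\Delta$, so we may assume $12\Delta\le k$. Let
$$
m=\lfloor k-10\Delta\rfloor-s,\qquad W=\{1,\ldots,4m\}.
$$
By Lemma \ref{lem:param} we have $m\ge k-11\Delta\ge\Delta$, and $W$ has at most $\Lambda$ subsets of size at most $s$.

We call an $m$-subset $T$ of $W$ \textit{regular} if $\|F_{T\cup S}\|_\infty\le H^{-1}$ for all $S\subseteq W\setminus T$ with $|S|\le s$. All these sets $T\cup S$ are small. By Proposition \ref{prop:uniform}, a given $T$ fails to be regular with probability at most $\Lambda/H\le1/(8\Lambda)$. We can therefore fix the coordinates $i_a$, $a\in W$, so that the proportion of $m$-subsets which are not regular is at most $1/(8\Lambda)$.

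The polynomial $P_W$ has mean $1$ and is bounded by $\Lambda$. Hence the set
$$
\mathcal{A}=\left\{g\in\{\pm1\}^W\mid P_W(g)\ge1/2\right\}
$$
has at least $2^{4m}/(2\Lambda)$ elements. By Theorem \ref{thm:pajor}, a uniformly random subset $U$ of $W$ is shattered by $\mathcal{A}$ with probability at least $1/(2\Lambda)$. By Hoeffding's inequality, $|U|<m$ has probability at most $e^{-m/2}\le H^{-1/2}\le1/(4\Lambda)$.
So, conditionally on $|U|\ge m$, the set $U$ is shattered by $\mathcal{A}$ with probability at least $1/(4\Lambda)$. A random $m$-subset of such a $U$ is uniformly distributed among the $m$-subsets of $W$, and subsets of shattered sets are shattered. Thus $\mathcal{A}$ shatters a proportion at least $1/(4\Lambda)$ of the $m$-subsets of $W$.

It follows that some regular $T$ is shattered by $\mathcal{A}$. We claim that $Z_T$ has no zeros. Suppose that $Z_T(h)=0$, and extend $h$ to a point $g\in\mathcal{A}$. Grouping the monomials of $P_W$ according to their variables outside $T$, we have
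\begin{equation}\label{eq:expand}
P_W(g)=\sum_{S\subseteq W\setminus T,\ |S|\le s}\chi_S(g)\,D_SP_{T\cup S}(h).
\end{equation}
For each $S$ in the sum, $|D_SZ_{T\cup S}(h)|\le Z_T(h)=0$. Hence $|D_SP_{T\cup S}(h)|=|D_SF_{T\cup S}(h)|\le H^{-1}$, by the regularity of $T$. Then \eqref{eq:expand} gives $P_W(g)\le\Lambda/H<1/2$, which contradicts $g\in\mathcal{A}$.

We conclude that $C$ shatters $m\ge k-11\Delta$ distinct coordinates.
\end{proof}

Let $R(\delta)$ and $R_{\mathrm{sys}}(\delta)$ be the upper limits, as $n\to\infty$, of the largest rates of arbitrary and of systematic binary codes with length $n$ and distance at least $\delta n$. Theorem \ref{thm:main} compares these two functions without any knowledge of their values.

\begin{cor}\label{cor:rates}
If $\lambda\ge2$ and $\delta=\left(1-2^{-\lambda}\right)/2$, then
$$
R_{\mathrm{sys}}(\delta)\ge\left(1-7200\,\frac{\log\lambda}{\lambda}\right)R(\delta).
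$$
Hence $R_{\mathrm{sys}}(\delta)/R(\delta)\to1$ as $\delta$ tends to $1/2$ from below.
\end{cor}
\begin{proof}
By the Gilbert--Varshamov bound $R(\delta)>0$. Along a sequence of codes attaining $R(\delta)$ we then have $k\to\infty$, so Theorem \ref{thm:main} eventually applies with the given $\lambda$.
\end{proof}

\subsection{The case $d\ge(1-k^{-12})n/2$}\label{subsec:almostall}

In this range no selection is needed, and all patterns occur almost equally often.

\begin{thm}\label{thm:almostall}
Under the hypotheses of Theorem \ref{thm:main}, assume also that $\lambda\ge12\log k$. Let $t$ be an integer with
$$
1\le t\le\left(1-7200\,\frac{\log\lambda}{\lambda}\right)k .
$$
Then all sets of $t$ coordinates, except for a proportion at most $3/k$, have the following property: each of the $2^t$ patterns occurs in at least $(1-2/k)M/2^t$ and at most $(1+2/k)M/2^t$ codewords.
\end{thm}
\begin{proof}
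The existence of $t$ implies $12\Delta\le k$, and $T=\{1,\ldots,t\}$ is small. We have $\eps^{1/4}\le k^{-3}$, $k\ge7200$ and $\Lambda\le H\le2^{k/12}$. So \eqref{eq:beta} gives
$$
\EE\|P_T-1\|_\infty\le\sum_{S\subseteq T,\ 1\le|S|\le s}\EE|\beta_S|
\le\sqrt2\left((1+k^{-3})^k-1\right)+\Lambda\sqrt{2/M}\le\frac{2}{k^2}.
$$
Moreover $H\ge2^{\lambda}\ge k$. By Markov's inequality and Proposition \ref{prop:uniform}, $\|Z_T-1\|_\infty\le2/k$ with probability at least $1-3/k$. This event forces $i_1,\ldots,i_t$ to be distinct, so conditioning on their being distinct does not decrease its probability.
\end{proof}

\begin{cor}\label{cor:hadamard}
Let $C$ be an $(n,M,d)_2$ code with $d\ge(1-1/M)n/2$, and let $k=\log M$ be sufficiently large. Then $C$ shatters all sets of $\left\lfloor k-7200\sqrt{k\log k}\right\rfloor$ coordinates, except for a proportion at most $3/k$.
In particular, this holds for binary codes in the Plotkin range and for the rows of any Hadamard matrix of order $M$.
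\end{cor}
\begin{proof}
We apply Theorem \ref{thm:almostall} with $\lambda=\sqrt{k\log k}$, which lies between $12\log k$ and $k$.
\end{proof}

The VC-dimension of a subset of an abelian group is that of the family of its translates. The next statement is the conjecture of \cite{MSW} mentioned in the introduction.

\begin{cor}\label{cor:squares}
As $N\to\infty$ over odd prime powers, the set of squares of $\FF_N$, with or without $0$, has VC-dimension $(1-o(1))\log N$.
\end{cor}
\begin{proof}
Let $\eta$ be the quadratic character. Written over $\{\pm1\}$, the translate by $x$ is the vector $(\eta(y-x))_{y\in\FF_N}$ with its zero entry replaced by a sign. For $x\ne x'$ we have $\sum_y\eta(y-x)\eta(y-x')=-1$, so two distinct translates have inner product at most $1$. They form an $(N,N,(N-1)/2)_2$ code, and Corollary \ref{cor:hadamard} applies.
\end{proof}

\subsection{The case of a fixed relative distance below $1/2$}\label{subsec:fixed}

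For fixed $\lambda$, the loss in Theorem \ref{thm:main} is a constant fraction of the dimension. Some such loss is unavoidable.

\begin{prop}\label{prop:biased}
Let $0<\eps<1$ be fixed and $\alpha=\left(1-\sqrt{\eps/2}\right)/2$, so that $\log(1/\alpha)>1$. There are $(n,M,d)_2$ codes $C$ with $M\to\infty$, $d\ge(1-\eps)n/2$ and
$$
\sd(C)\le(1+o(1))\frac{\log M}{\log(1/\alpha)} .
$$
\end{prop}
\begin{proof}
Let $n=\lceil16\eps^{-2}\ln M\rceil$. We choose $M$ vectors of $\{0,1\}^n$ with independent entries, each equal to $1$ with probability $\alpha$. Two of them have expected distance $(1/2-\eps/4)n$. By Hoeffding's inequality, the probability that some distance is below $(1-\eps)n/2$ is at most $\binom M2e^{-n\eps^2/8}<1/2$.

Let $t$ be the least integer with $M\alpha^{t-1}\le1/(2n)$. If a set of $t$ coordinates is shattered, then the $t$ patterns with exactly one zero occur in $t$ different vectors. The probability that this happens for some set is at most $n^t(M\alpha^{t-1})^t\le1/2$. So some choice has the required distance and $\sd(C)<t$. Since $\log n=o(\log M)$, the claim follows.
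\end{proof}

\section{A version holding for every alphabet}\label{sec:lengthening}

Instead of discarding codewords, we now keep them all, alter a few of their symbols, and record the alterations in additional coordinates. The argument is elementary and works for every $q$.

\begin{thm}\label{thm:lengthening}
For every $q$ there is a constant $c_q$ with the following property. If $k$ is an integer and there exists an $(n,q^k,d)_q$ code satisfying \eqref{eq:hyp}, then
$$
S_q(k,d)\le n+c_q\,k\,\frac{\log\lambda}{\lambda}.
$$
\end{thm}
\begin{proof}
Let $C$ be such a code. For bounded $\lambda$ the claim follows from Remark \ref{rem:trivial}, so we assume $2^{\lambda/4}\ge2q$. Let $t=k-\lceil\lambda\rceil$. We assign symbols $\phi_1(x),\ldots,\phi_t(x)$ to each $x\in C$ in $t$ steps. After $a$ steps, the vector $(\phi_1(x),\ldots,\phi_a(x))$ will split $C$ into $q^a$ classes of equal size.

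At step $a$ we draw a uniformly random coordinate $i_a$. Consider one of the current classes, of size $m=q^{k-a+1}\ge2^\lambda$, and let $m_c$ be the number of its codewords with $x_{i_a}=c$. For each $c$ with $m_c>m/q$, we select $m_c-m/q$ of these codewords uniformly at random and call them \textit{altered}. We set $\phi_a(x)=x_{i_a}$ for the unaltered codewords, and we define $\phi_a$ on the altered ones so that each symbol is used $m/q$ times in the class.

Given $i_a$, a codeword of the class is altered with probability at most $q\sqrt V/m$, where
$$
V=\sum_c\left(m_c-\frac mq\right)^2=\sum_cm_c^2-\frac{m^2}q .
$$
Two distinct codewords agree in $i_a$ with probability at most $1/q+2^{-\lambda}$, so $\EE V\le m+2^{-\lambda}m^2\le2^{1-\lambda}m^2$. Hence, whatever happened in the earlier steps, a given codeword is altered at step $a$ with probability at most $q2^{(1-\lambda)/2}\le2^{-\lambda/4}$.

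Let $f=\lfloor4k\log(2q)/\lambda\rfloor+1$. A given codeword is altered at least $f$ times with probability at most $2^k2^{-\lambda f/4}<q^{-k}$. We can thus fix an outcome in which, for every $x\in C$, the vector
$$
e(x)=\left(\phi_a(x)-x_{i_a}\right)_{1\le a\le t}
$$
has weight less than $f$.
Suppose that exactly $t'$ of the coordinates $i_a$ are distinct. Then there are at least $(t-t')/2$ disjoint pairs $\{a,b\}$ with $i_a=i_b$. Some codeword has $\phi_a(x)\ne\phi_b(x)$ for all these pairs, and therefore $t-t'\le2f$.

The number of vectors of weight at most $f$ in $(\FF_q)^t$ is at most $(q\lambda)^f(1+1/\lambda)^k=2^{O_q(k\log\lambda/\lambda)}$. By the Gilbert--Varshamov bound, there is an injective map $E$ from these vectors to a code of distance $2f$ and length $O_q(k\log\lambda/\lambda)$. Let $\psi(x)\in(\FF_q)^{k-t}$ enumerate the codewords within each final class, and let $x'$ be $x$ with the coordinates $i_a$ deleted. We replace $x$ by
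$$
\left(\phi_1(x),\ldots,\phi_t(x)\mid\psi(x)\mid x'\mid E(e(x))\right).
$$
The first $k$ coordinates form an information set.

The vectors $(x_{i_1},\ldots,x_{i_t}\mid x')$ have pairwise distance at least $d$. If $e(x)=e(y)$, then replacing each $x_{i_a}$ and $y_{i_a}$ by $\phi_a(x)$ and $\phi_a(y)$ does not change the distance between $x$ and $y$. Otherwise it lowers the distance by at most $2f$, and the last block contributes at least $2f$. So the new code has distance at least $d$. Its length is $n+(t-t')+\lceil\lambda\rceil+O_q(k\log\lambda/\lambda)$, and $\lambda\le2k\log\lambda/\lambda$ by \eqref{eq:lambda}.
\end{proof}

\begin{cor}\label{cor:SN}
Let $q$ be fixed, $k\to\infty$ and $d/k\to\infty$. Then
$$
S_q(k,d)=N_q(q^k,d)+o(k).
$$
Moreover, every optimal binary code with size $2^k$ and distance $d$ contains a systematic subcode of dimension $(1-o(1))k$.
\end{cor}
\begin{proof}
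The Gilbert--Varshamov bound gives $N_q(q^k,d)\le(1+o(1))qd/(q-1)$. Hence optimal codes satisfy \eqref{eq:hyp} with $\lambda\to\infty$, and we apply Theorems \ref{thm:lengthening} and \ref{thm:main}.
\end{proof}

\section{Counterexamples for $q\ge5$: a family of optimal codes}\label{sec:counter}

In view of Theorem \ref{thm:lengthening}, one might expect Theorem \ref{thm:main} to hold for every alphabet. We show that it does not. We begin with the bound given by the standard second moment argument.

\begin{prop}\label{prop:half}
Any $(n,M,d)_q$ code $C$ in the Plotkin range has $\sd(C)\ge\left\lfloor\frac12\log_qM\right\rfloor$.
\end{prop}
\begin{proof}
Let $q^{2t}\le M$. We draw $t$ independent random coordinates and denote by $m_h$ the number of codewords showing the pattern $h$ on them. Two distinct codewords show the same pattern with probability at most $q^{-t}$, so
$$
\EE\sum_h\left(m_h-Mq^{-t}\right)^2\le M+M(M-1)q^{-t}-M^2q^{-t}<M .
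$$
A missing pattern would alone contribute $M^2q^{-2t}\ge M$. Thus no pattern is missing for some choice of the coordinates.
\end{proof}

The next theorem shows that the constant $1/2$ is asymptotically sharp as $q\to\infty$.

\begin{thm}\label{thm:counter}
Let $q\ge5$, let $Q$ be the largest prime power not exceeding $q-2$, and let $\gamma_q=\log q/(2\log Q)$. Then $\gamma_q<1$, and $\gamma_q\to1/2$ as $q\to\infty$.
For every integer $b\ge1$ there is an optimal equidistant $q$-ary code $\mathcal{C}_b$ in the Plotkin range, with $M=(Q^{2b+1}-1)/(Q-1)$ codewords, such that
$$
\sd(\mathcal{C}_b)\le b\le\gamma_q\log_qM .
$$
\end{thm}
\begin{proof}
For $q=5$ we have $Q=3$. For larger $q$, the powers of $2$ show that $Q\ge(q-1)/2>\sqrt q$. This proves the assertions on $\gamma_q$. The last inequality in the statement follows from $M\ge Q^{2b}$.

Let $a=2b+1$ and let $X$ be the set of the $M$ one-dimensional subspaces $[x]$ of $(\FF_Q)^a$. We fix a surjective linear map $L:(\FF_Q)^a\to(\FF_Q)^2$. We identify $Q+1$ of the $q$ symbols with the one-dimensional subspaces of $(\FF_Q)^2$, and we call these symbols \textit{directions}. For each direction $h$, the set
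$$
X_h=\left\{[x]\in X\mid Lx\in h\setminus\{0\}\right\}
$$
has $Q^{a-2}$ elements, and these sets are disjoint. Since $q(Q-1)\ge(Q+2)(Q-1)\ge Q^2$, we have $Q^{a-2}\ge\lceil M/q\rceil$. Hence there is a map $c:X\to\FF_q$ such that
\begin{itemize}
\item every symbol is taken $\lfloor M/q\rfloor$ or $\lceil M/q\rceil$ times;
\item $c^{-1}(h)\subseteq X_h$ for every direction $h$.
\end{itemize}
Indeed, we first choose the preimages of the directions, and then we distribute the remaining points among the other $q-Q-1\ge1$ symbols.

The coordinates of $\mathcal{C}_b$ are indexed by the matrices $g\in\mathrm{GL}_a(\FF_Q)$, and the codeword associated with $[x]\in X$ is $\left(c([gx])\right)_g$. The group acts $2$-transitively on $X$, so any two codewords have the same distance $d$.
Let $\Pi$ be the largest number of pairs separated by a partition of $M$ objects into $q$ classes. It is attained when the sizes of the classes differ by at most one, and a random partition shows that $\Pi\ge(1-1/q)\binom M2$. Each coordinate of $\mathcal{C}_b$ separates exactly $\Pi$ pairs, so its length $n$ satisfies
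$$
n\,\Pi=d\binom M2 .
$$
Thus $\mathcal{C}_b$ lies in the Plotkin range. Any $(n',M,d)_q$ code has $n'\,\Pi\ge d\binom M2$, so $\mathcal{C}_b$ is optimal.

Consider now any $b+1$ coordinates $g_0,\ldots,g_b$. The maps $Lg_j$ have altogether $2b+2>a$ components, which must be linearly dependent. So there are linear forms $\mu_0,\ldots,\mu_b$ on $(\FF_Q)^2$, not all zero, with
\begin{equation}\label{eq:dependence}
\sum_{j=0}^b\mu_j(Lg_jx)=0\qquad\text{for all }x\in(\FF_Q)^a .
\end{equation}
We may assume $\mu_0\neq0$. We choose a direction $h_0\neq\ker\mu_0$ and, for $j\ge1$, a direction $h_j\subseteq\ker\mu_j$. If the codeword of $[x]$ showed the pattern $(h_0,\ldots,h_b)$, then the term $j=0$ would be the only non-zero term in \eqref{eq:dependence}. This is impossible, so no set of $b+1$ coordinates is shattered.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:main} breaks down at \eqref{eq:leibniz}. Over an alphabet with more than two symbols, two non-trivial characters can have a non-trivial product. A coordinate can then affect both factors $u$ and $v$, and the independence used in Proposition \ref{prop:uniform} is lost.
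\end{rem}

\section{Conclusions}\label{sec:conclusions}

We have studied how much of an information set is forced on a nonlinear code by its distance. For sequences of codes whose size $M$ tends to infinity, the results are as follows.
\begin{enumerate}
\item Every binary code with $d/n\ge1/2-o(1)$ has a systematic subcode of dimension $(1-o(1))\log_2M$ (Theorem \ref{thm:main}). This fails at each fixed relative distance below $1/2$ (Proposition \ref{prop:biased}).
\item For binary codes in the Plotkin range, such as Levenshtein's, a loss of $O(\sqrt{\log M\log\log M})$ in dimension suffices, and almost every set of coordinates of the resulting size is shattered (Corollary \ref{cor:hadamard}).
\item For $q\ge5$, the fraction of the dimension that can be guaranteed in the Plotkin range lies between $1/2$ and $\gamma_q<1$, and $\gamma_q\to1/2$ as $q$ grows (Proposition \ref{prop:half} and Theorem \ref{thm:counter}).
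\item For every fixed $q$, systematic encoding costs $o(k)$ additional coordinates when $d/k\to\infty$ (Corollary \ref{cor:SN}).
\end{enumerate}

The constants in Section \ref{sec:binary} are large, so those bounds say nothing about short codes. Several questions remain open. We do not know whether Theorem \ref{thm:main} has an analogue for $q=3$ or $q=4$. At relative distance $(1-\eps)/2$, with $\eps$ small and fixed, we only know that the largest relative loss of dimension has order at least $\sqrt\eps$ and at most $\log\log(1/\eps)/\log(1/\eps)$. Finally, we have not decided whether $R_{\mathrm{sys}}(\delta)=R(\delta)$ for a fixed $\delta<1/2$. By Proposition \ref{prop:biased}, this equality cannot be obtained just by taking subcodes of an arbitrary code.

\end{document}
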